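# Selfish Network Design on $K$-Lane Networks with Linear Latencies Has Approximation Threshold $1+K^{-\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braess's paradox shows that deleting edges can lower the equilibrium latency of selfish traffic. For linear latencies, deleting nothing is a $4/3$-approximation to the best subnetwork, and any better constant is NP-hard to achieve. Known approximation schemes require short paths or random networks.

We consider networks of arbitrary topology in which every road consists of $K$ identical lanes, and the administrator may close lanes and forbid turns from one lane into another. The lanes add no capacity, and the case $K=1$ is as hard as the general problem. For a single commodity with linear latencies, we obtain:

- A polynomial-time algorithm that approximates the best subnetwork within $1+O(K^{-1/39})$.
- A polynomial-time algorithm with ratio $4/3-\delta_0$ for every $K\ge5$, where $\delta_0>0$ is an absolute constant.
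- NP-hardness of approximation within $1+\Omega(K^{-4})$, for every fixed $K$.

Thus the number of lanes needed for a $(1+\varepsilon)$-approximation is polynomial in $1/\varepsilon$ and independent of the network. The main tool is a sparsification theorem for length-bounded flows. At a loss of $O(\varepsilon)$ in value and length, such a flow can be rerouted and scheduled so that every edge is used in only $\mathrm{poly}(1/\varepsilon)$ distinct time slots.

## 1 Introduction

In *selfish routing*, a continuum of players travels from a source $s$ to a destination $t$ of a directed network. The latency of each edge grows with its traffic, and every player takes a fastest path. The outcome is a *Nash flow*, in which all players have the same latency. For linear latencies, this is at most $4/3$ times the optimal average latency [18]. Braess [6] observed that it may decrease when edges are deleted. An administrator would therefore like to find the *best subnetwork*, the one with the smallest equilibrium latency.

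**Motivation and Previous Work.** Roughgarden [17] proved that for linear latencies and any $\varepsilon>0$, the best subnetwork is NP-hard to approximate within $4/3-\varepsilon$. In the worst case, then, nothing improves on keeping the whole network.

Fotakis, Kaporis, and Spirakis [14] asked for natural settings in which useful edge deletions can nevertheless be found efficiently. They gave an additive approximation scheme for networks with polynomially many paths of polylogarithmic length. It uses Althöfer's sparsification technique [2], and takes quasipolynomial time when the slopes of the latencies are bounded. For strictly increasing linear latencies, they obtained a ratio of $4/3-\delta$, where $\delta$ depends on the instance and can be arbitrarily small. The sparsification approach was refined in [10] and applied to random networks in [13]. None of these results improves the constant $4/3$ on arbitrary topologies.

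The reduction of [17] relies on the difficulty of keeping two streams of traffic apart. Many networks have a simple means of doing so: roads have several lanes, and communication links have several channels. We ask how much this helps. Optimal paths can be separated according to their elapsed latency by a time-expanded network, but the number of copies of each edge then grows with the size of the network. The question is whether a *constant* number of lanes suffices.

**Contribution.** Given a network $G$, let $G^K$ be obtained by dividing each road into $K$ lanes, each with a $1/K$ share of the capacity. At every intersection, each incoming lane is joined to each outgoing lane by a zero-latency edge. This leaves the equilibrium latency unchanged. We study the usual best subnetwork problem on $G^K$, where the only permitted operation is edge removal.

For linear latencies, we approximate the best subnetwork of $G^K$ within $1+O(K^{-1/39})$, in time polynomial in $K$ and the size of $G$ (cf. Theorem 3). There is no restriction on the topology of $G$, on the number or length of its paths, or on the coefficients. The guarantee holds against a stronger benchmark, namely the smallest maximum latency that a central controller can achieve with any number of lanes. In particular, the output nearly matches or beats the best subnetwork of $G$ itself.

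Five lanes already suffice to beat $4/3$ by an absolute constant (cf. Theorem 4). On the other hand, for every fixed $K$, a ratio of $1+\Omega(K^{-4})$ is NP-hard to achieve (cf. Theorem 5). Hence, unless P = NP, the approximation threshold is $1+K^{-\Theta(1)}$ as $K$ grows. For arbitrary continuous nondecreasing latencies, we prove a bicriteria analogue of the upper bound (cf. Theorem 2).

These results rest on a new kind of sparsification (cf. Theorem 1). The scheme of [14] reduces the number of *paths* in a solution, which cannot be bounded independently of the instance if the error is to be multiplicative. We reduce instead the number of distinct *times* at which an edge is used. The proof repeatedly regroups the traffic by minimum-cost flows. A duality argument shows that regrouping rarely creates long paths, and a potential function shows that the remaining errors largely cancel.

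Our constants are far from practical, and we have not optimized them. The exact exponent remains open, as does the possibility of beating $4/3$ with two, three, or four lanes.

**Other Related Work.** Cole, Dodis, and Roughgarden [7] proved that for linear latencies, non-refundable tolls are no more powerful than edge removal. Lemma 2 is an algorithmic form of their theorem. Correa, Schulz, and Stier-Moses [9] studied flows of minimum maximum latency. Li, Skopalik, and Uetz [16] consider routing games with priority lanes, whereas our lanes are identical and carry no priorities or fees.

Approximation schemes for length-bounded flows are well known [1, 3]. The condensed time-expanded networks of [12] and the length-expanded graphs of [15] use a number of copies that depends on the network size or on the length bound. We know of no earlier bound depending only on the accuracy. Lemma 4 adapts the idea of linear grouping from bin packing [11], and the drift argument of Lemma 6 is in the spirit of Blackwell [5].

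## 2 Model, Preliminaries, Problem Definitions, and Results

**Selfish Routing Instance.** An instance consists of a directed network $G=(V,E)$ on $n$ vertices, a source $s$, a destination $t$, and continuous nondecreasing latencies $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. We call the edges of $G$ *roads*. We assume that every vertex is reachable from $s$, and that no road enters $s$ or leaves $t$. The traffic rate is normalized to $1$. Latencies are *linear* if $\ell_e(x)=a_ex+b_e$ with rational $a_e,b_e\ge0$. We write $x_+=\max\{x,0\}$.

**Nash Flows and Subnetworks.** A unit flow is a Nash flow if it uses only paths of minimum latency. This latency is the same for all Nash flows, and is denoted by $L(G)$. An acyclic Nash flow exists, and for linear latencies one can be computed exactly in polynomial time (see [14]). A *subnetwork* is obtained by deleting edges.

**Multi-Lane Networks.** In the *$K$-lane network* $G^K$, every road $e$ is replaced by $K$ edges, called *lanes*, each with its own two endpoints. A lane of $e$ carrying traffic $x$ has *load* $Kx$ and latency $\ell_e(Kx)$.

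For any two roads $(u,v)$ and $(v,w)$, a zero-latency *connector* leads from the head of each lane of the first to the tail of each lane of the second. Connectors also join $s$ to the lanes of the roads leaving $s$, and the lanes of the roads entering $t$ to $t$. Spreading a Nash flow of $G$ evenly over the lanes shows that $L(G^K)=L(G)$.

**The Benchmark.** Let $\Lambda(G)$ be the infimum, over all $K$ and all unit path flows on $G^K$, of the largest latency of a used path. Then $\Lambda(G)\le L(H)$ for every subnetwork $H$ of $G$ or of any $G^K$. For linear latencies, convexity shows that merging the lanes of each road cannot increase the total latency of a flow. By [18], it follows that
$$\tfrac34L(G)\le\Lambda(G)\le L(G).\tag{1}$$

**Safe Flows.** An acyclic $s$–$t$ flow is *$T$-safe* if every $s$–$t$ path in its support has latency at most $T$. This includes paths that do not occur in a given path decomposition.

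**Trips, Plans, and Timetables.** A *trip* is an $s$–$t$ walk in $G$, together with a load $y>0$ for each traversal of a road $e$. Such a traversal has *duration* $\ell_e(y)$ and *occupancy* $1/y$. The duration of a trip is the sum of the durations of its traversals.

A *plan* assigns nonnegative weights to finitely many trips, so that the total weighted occupancy of each road is at most $1$. Its *value* is the sum of the weights.

A *timetable of horizon $T$* assigns to every traversal of every trip a closed interval in $[0,T]$, called its *slot*. The slot must be at least as long as the traversal's duration, and must end no later than the trip's next slot begins. Different slots on the same road may overlap.

### 2.1 Problem Definitions and Results

We consider the problem BSubEL of [14] on multi-lane networks.

- **Best Subnetwork with $K$ Lanes** ($K$-BSubEL): Given $G$, find a subnetwork $H$ of $G^K$ that minimizes $L(H)$.

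The case $K=1$ is as hard as the general problem. Indeed, replace each internal vertex of a network by a zero-latency edge. The 1-lane version of the result is just a subdivision of it by zero-latency edges.

**Results.** For linear latencies, the approximability of $K$-BSubEL is as follows.

| Lanes | Achievable in polynomial time | NP-hard |
|---|---|---|
| $K=1$ | $4/3$ [17] | $4/3-\varepsilon$ [17] |
| $K\ge5$ | $\min\{4/3-\delta_0,\ 1+O(K^{-1/39})\}$ (Theorems 3 and 4) | $1+1/(1620K^4)$ (Theorem 5) |

Section 3 converts timetables with few slots into subnetworks, and Section 4 constructs such timetables. Section 5 gives the two algorithms, and Section 6 gives the lower bound.

## 3 Turning Timetables into Subnetworks

We first observe that plans are a relaxation of multi-lane flows.

**Lemma 1.** *A unit path flow on $G^K$ whose used paths have latency at most $L$ yields a plan of value $1$ whose trips are simple paths of duration at most $L$.*

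*Proof.* Project each used path to a walk in $G$, give each traversal the load of its lane, and remove cycles from the walk. A lane with traffic $x>0$ contributes at most $x/(Kx)=1/K$ to the occupancy of its road. □

For linear latencies, a safe flow is as good as an equilibrium. This is essentially a theorem of [7]. We include a short algorithmic proof.

**Lemma 2.** *In a network with linear latencies, let a $T$-safe flow of value at least $\rho$ be given, where $0<\rho\le1$. Then a subnetwork $H$ with $L(H)\le T/\rho$ can be computed in polynomial time.*

*Proof.* Scale the flow to value $1$, which makes it $(T/\rho)$-safe. Let $H$ be its support, with $n'$ vertices and $m'$ edges. Consider the linear program that minimizes $\pi_t$ over unit flows $f\ge0$ on $H$ and potentials $\pi$ with $\pi_s=0$, subject to
$$a_ef_e+b_e\le\pi_v-\pi_u\qquad\text{for all }e=(u,v)\in H.$$
The scaled flow and its longest-path distances form a solution of value at most $T/\rho$. All feasible points are nonnegative, so an optimal vertex exists. There are $m'+n'-1$ variables and $n'-1$ conservation equations, so at least $m'$ inequalities are tight at this vertex.

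If every $f_e$ is positive, all $m'$ displayed inequalities are tight. Then every $s$–$t$ path of $H$ has latency $\pi_t$, and $L(H)=\pi_t\le T/\rho$. Otherwise, replace $H$ by the support of $f$ and repeat. The current solution remains feasible and the number of edges decreases. □

**Lemma 3.** *Consider a plan with a timetable of horizon $T$. Let $\theta_{e,I}$ be the weighted occupancy of the traversals of road $e$ with slot $I$. If $\sum_I\lceil K\theta_{e,I}\rceil\le K$ for every $e$, then a $T$-safe flow on $G^K$ with the same value as the plan can be computed in polynomial time.*

*Proof.* Reserve $\lceil K\theta_{e,I}\rceil$ lanes of $e$ for slot $I$. Split each trip evenly over the lanes of each of its slots, and over the connectors between consecutive slots.

Let $y$ be the largest load of a traversal of $e$ with slot $I$. The traffic in this slot is at most $\theta_{e,I}y$. Hence each reserved lane has load at most $y$, and latency at most the length of $I$.

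Label the endpoints of each reserved lane by the endpoints of its slot, and label $s$ by $0$ and $t$ by $T$. On every used edge, the latency is at most the increase of the label. Canceling flow cycles preserves this property, so the resulting flow is $T$-safe. □

## 4 Sparsifying Timetables

In this section we work in a purely combinatorial setting. Each road is represented by finitely many parallel *arcs*. An arc $\alpha$ has a length $\lambda_\alpha$ and a rational occupancy $\omega_\alpha>0$. All lengths are positive multiples of $\eta$, where $1/\eta$ is an integer.

A trip is now an $s$–$t$ walk $p$ made of arcs, and its length is denoted by $\lambda(p)$. Plans and timetables are defined as before, with $\lambda_\alpha$ and $\omega_\alpha$ as the duration and occupancy of a traversal. With one arc per road, a plan is an ordinary flow with capacities $1/\omega_\alpha$.

**Theorem 1.** *Let $F$ be the largest value of a plan whose trips have length at most $1$, and let $1/\varepsilon\ge20$ be an integer. There is a plan of value at least $(1-10\varepsilon)F$ with a timetable of horizon $1+9\varepsilon$ that uses at most $49\varepsilon^{-38}$ distinct slots on each road. They can be computed in time polynomial in the input size, $1/\eta$, and $1/\varepsilon$.*

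The basic operation splits a flow into parts whose supports contain no long paths. The *mean length* of a flow $g$ is $\sum_\alpha\lambda_\alpha g_\alpha$ divided by the value of $g$.

**Lemma 4.** *Let $f$ be a source–sink flow of value $\mu_1+\dots+\mu_N$, with all $\mu_j>0$, in a network with nonnegative lengths. In polynomial time we can find acyclic flows $g_1,\dots,g_N$ of values $\mu_1,\dots,\mu_N$ with $\sum_jg_j\le f$, such that for $j<N$, every source–sink path in the support of $g_j$ has length at most the mean length of $g_{j+1}$.*

*Proof.* Let $g_j$ be an acyclic flow of value $\mu_j$ and minimum total length under the capacities $f-g_1-\dots-g_{j-1}$. Let $P$ be a source–sink path in its support. For small $\theta>0$, the flow $g_j-\theta\mathbf 1_P+\theta g_{j+1}/\mu_{j+1}$ has value $\mu_j$ and respects the same capacities. The claim follows from the optimality of $g_j$. □

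Applying Lemma 4 once is not enough, because regrouping may collect the long arcs of many trips on a few paths. We therefore apply it to short pieces of a carefully chosen plan. Assume $F>0$, and set
$$\delta=\varepsilon^7,\qquad\gamma=\varepsilon^9,\qquad N=\frac{3}{\varepsilon\delta},\qquad R=\frac{3\delta}{\varepsilon}.$$
Let $\langle x\rangle$ denote $x$ rounded up to a multiple of $\gamma$.

**A Smoothed Linear Program.** Define
$$U(x)=1-\varepsilon x-\frac{(x-1)_+^2}{\varepsilon^2}.$$
This function is concave, and $U'\le-\varepsilon$. Moreover, $U\ge1-\varepsilon$ on $[0,1]$ and $U<0$ on $[1+\varepsilon,\infty)$. For all $x,x_0\ge0$,
$$-\frac{(x-x_0)^2}{\varepsilon^2}\le U(x)-U(x_0)-U'(x_0)(x-x_0)\le0.\tag{2}$$

Among plans $(x_p)$ with trips of length at most $1+\varepsilon$, choose one maximizing $\sum_px_pU(\lambda(p))$. This is a linear program over flows in the acyclic network with vertices $(v,i\eta)$, with one occupancy constraint per road. Thus we can compute an optimal plan with polynomially many trips. We call its positive-weight trips *guides*. Since $U\le1$, its value $X$ is at least $(1-\varepsilon)F$.

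Let $w_e\ge0$ be optimal dual variables for the occupancy constraints. An arc $\alpha$ of road $e$ has *price* $\omega_\alpha w_e$, and $w(P)$ denotes the total price of a walk $P$. Dual feasibility and complementary slackness give
$$w(P)\ge U(\lambda(P))\ \text{ for every }s\text{–}t\text{ walk }P,\qquad w(p)=U(\lambda(p))\le1\ \text{ for every guide }p.\tag{3}$$
For walks longer than $1+\varepsilon$, the first inequality holds because $U$ is negative.

**Cells.** To each prefix $p_0$ of a guide $p$, associate the *cell*
$$\bigl(\lfloor\lambda(p_0)/\delta\rfloor,\ \lfloor w(p_0)/\delta\rfloor,\ \lfloor\lambda(p)/\delta\rfloor\bigr).$$
There are at most $(2/\delta)^3$ cells. The *rank* of a cell is the sum of its first two coordinates. There are at most $3/\delta$ ranks.

The positions of $p$ that lie in one cell form a subwalk, possibly a single vertex, called its *segment* in that cell. Consecutive segments are joined by a single arc, called a *bridge*. The rank strictly increases across each bridge.

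**The Traveler.** We describe a random $s$–$t$ walk. A traveler has a current guide and a clock, whose value is a multiple of $\gamma$. It starts at $s$ with clock $0$, and has guide $p$ with probability $x_p/X$. It always enters a cell at the first vertex of its current guide's segment. We define its behavior in order of increasing rank.

Fix a cell $C$ and a clock value $d$. Let $\mu_p$ be the probability of entering $C$ with clock $d$ and guide $p$. If $\mu=\sum_p\mu_p>0$, we call $(C,d)$ a *group*.

For this group, introduce a new source $s^*$ and sink $t^*$. For every $p$, send $\mu_p$ units from $s^*$ through a private zero-length arc to the start of the segment of $p$, then along that segment, and then through another private zero-length arc to $t^*$. Apply Lemma 4 to this flow with $N$ equal values. Let $m_j$ be the mean length of $g_j$, and define the *allowances*
$$h_j=m_{j+1}\quad(j<N),\qquad h_N=m_1.$$

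Decompose every $g_j$ into paths. Each path specifies an entering guide $p$, a path $q$ in the original network, a leaving guide $p'$, and its *class* $j$. Since the $g_j$ have total value $\mu$, together they saturate all private arcs.

A traveler in this group with guide $p$ chooses one of the paths with entering guide $p$, with probability proportional to its flow. It follows $q$, adds $\langle h_j\rangle$ to its clock, and adopts $p'$ as its guide. If $C$ is the last cell of $p'$, the traveler is at $t$ and stops. Otherwise, it crosses the next bridge $\alpha$ of $p'$ and adds $\langle\lambda_\alpha\rangle$ to its clock.

Within each group, $p$ and $p'$ have the same distribution. Also, every arc is used by $q$ at most as often, in expectation, as by the segment of $p$. By induction on the rank, the traveler enters and leaves each cell of a guide $p$ with that guide with probability $x_p/X$. Hence the distribution of its walk, multiplied by $X$, is a plan. The traveler visits at most $3/\delta$ groups.

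The next lemma is where the optimality of the guides is used.

**Lemma 5.** *Conditioned on visiting any given group, $\mathbb E[(h_j-R)_+]\le16\gamma$.*

*Proof.* Let $x_0$ be $\delta$ times the third coordinate of the group's cell $C$, and let $\rho=-U'(x_0)\ge\varepsilon$. For an $s$–$t$ walk $P$, put
$$S(P)=w(P)+\rho\,(\lambda(P)-x_0)-U(x_0).$$
By (2) and (3), every such walk satisfies
$$S(P)\ge-(\lambda(P)-x_0)^2/\varepsilon^2,\tag{4}$$
and every guide $p$ that meets $C$ satisfies $-\delta\le-\delta^2/\varepsilon^2\le S(p)\le0$.

For the traveler's random choice $(p,q,p')$, let $P$ consist of the part of $p$ before its segment, then $q$, and then the part of $p'$ after its segment. In expectation, every arc occurs in $P$ at most as often as in $p$. Prices and lengths are nonnegative, so
$$\mathbb E[S(P)]\le\mathbb E[S(p)]\le0.$$

Compare the prefix of $p$ up to the start of its segment with the prefix of $p'$ up to the end of its segment. Both belong to $C$, so their lengths differ by less than $\delta$, and so do their prices. Therefore $|\lambda(P)-x_0|\le\lambda(q)+2\delta$, and
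$$S(P)\ge S(p')-\delta+\rho(\lambda(q)-\delta)\ge\rho(\lambda(q)-\delta)-2\delta\ge\rho(\lambda(q)-R).$$

If $\lambda(q)>R$, this gives $S(P)\ge\varepsilon(\lambda(q)-R)$. If $\lambda(q)\le R$, then $|\lambda(P)-x_0|\le4\delta/\varepsilon$, and (4) gives $S(P)\ge-16\delta^2/\varepsilon^4$. In both cases,
$$S(P)\ge\varepsilon(\lambda(q)-R)_+-16\delta^2/\varepsilon^4.$$
Taking expectations yields $\mathbb E[(\lambda(q)-R)_+]\le16\delta^2/\varepsilon^5=16\gamma$.

Finally, the class $j$ is uniformly distributed, and the allowances are a permutation of the class means $m_j$. By Jensen's inequality, $\mathbb E[(h_j-R)_+]\le\mathbb E[(\lambda(q)-R)_+]$. □

**Lemma 6.** *The traveler's final clock exceeds $1+9\varepsilon$ with probability at most $8\varepsilon$.*

*Proof.* The traveler's *lag* is its clock minus the length of its current guide's prefix up to the current position. Initially the lag is $0$. Let
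$$\Phi(z)=\tfrac12\bigl(z+\sqrt{z^2+\varepsilon^4}\bigr).$$
Then $\Phi(z)\ge z_+$, $\Phi(0)=\varepsilon^2/2$, $0\le\Phi'\le1$, and $0\le\Phi''\le1/(2\varepsilon^2)$.

Condition on visiting a group $(C,d)$. Let $i$ be the first coordinate of $C$, and put $z=d-i\delta$, which is determined by the group. Let $i\delta+u$ be the prefix length of $p$ at the start of its segment, and let $i\delta+u'$ be that of $p'$ at the end of its segment. Then $u,u'\in[0,\delta)$. Since $p$ and $p'$ have the same distribution, $\mathbb E[u'-u]$ is the expected length of the segment of $p$. Hence
$$\mathbb E[h_j]=\mathbb E[\lambda(q)]\le\mathbb E[u'-u].\tag{5}$$

The lag on entering $C$ is $Z=z-u$. By convexity,
$$\Phi(Z)\ge\Phi(z)-\Phi'(z)u.$$
The lag $Z'$ on entering the next cell, or on stopping, is at most $z+h_j-u'+2\gamma$. Since $|\min\{h_j,R\}-u'|\le R$, we obtain
$$\begin{aligned}\Phi(Z')&\le\Phi\bigl(z+\min\{h_j,R\}-u'\bigr)+(h_j-R)_++2\gamma\\&\le\Phi(z)+\Phi'(z)(h_j-u')+\frac{R^2}{4\varepsilon^2}+(h_j-R)_++2\gamma.\end{aligned}$$
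Here $R^2/(4\varepsilon^2)\le\gamma$. By (5) and Lemma 5, the conditional expectation of $\Phi(Z')-\Phi(Z)$ is at most $19\gamma$.

Now sum over all groups, each weighted by the probability of visiting it. These probabilities add up to at most $3/\delta$. Thus the final lag $Z_{\rm fin}$ satisfies
$$\mathbb E[(Z_{\rm fin})_+]\le\varepsilon^2/2+57\gamma/\delta\le58\varepsilon^2.$$
By Markov's inequality, $Z_{\rm fin}>8\varepsilon$ has probability at most $8\varepsilon$. The final clock is at most $1+\varepsilon+Z_{\rm fin}$. □

*Proof of Theorem 1.* Call a run of the traveler *successful* if it never uses class $N$ and its final clock is at most $1+9\varepsilon$. Class $N$ is used with probability at most $(3/\delta)/N=\varepsilon$. By Lemma 6, the successful runs form a plan of value at least $(1-9\varepsilon)X\ge(1-10\varepsilon)F$.

We now give this plan a timetable. For a group $(C,d)$ and a class $j<N$, let $\varphi(v)$ be the length of a longest $s^*$–$v$ path in the support of $g_j$. By Lemma 4, $0\le\varphi(v)\le h_j$. An arc $(u,v)$ used in this group and class receives the slot $[d+\varphi(u),\,d+\varphi(v)]$. A bridge receives the interval between the clock values before and after crossing it. This is a timetable of horizon $1+9\varepsilon$.

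On a fixed road, a slot of the first kind is determined by $(C,d,j)$, and a slot of the second kind by two clock values. Successful runs have at most $2/\gamma$ possible clock values. The number of slots on a road is therefore at most
$$(2/\delta)^3(2/\gamma)N+(2/\gamma)^2\le49\varepsilon^{-38}.$$

It remains to bound the running time. Segments have length below $\delta$, so $h_j\le N\delta$, and the clock takes $\mathrm{poly}(1/\varepsilon)$ values over all runs. The traveler is thus a Markov chain on an acyclic graph of polynomial size. By the integrality of minimum-cost flows, the common denominator of the probabilities $\mu_p$ grows by a factor of at most $N$ per rank, so all numbers have polynomial length.

Give each transition a capacity equal to the probability that it is used. Delete the transitions of class $N$, and those that take the clock above $1+9\varepsilon$. A maximum flow from the start to the stopping states has value at least $1-9\varepsilon$. Its path decomposition, multiplied by $X$, is the required plan. □

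## 5 Approximating the Best Subnetwork

**Networks with Many Lanes.** We first apply Theorem 1 to arbitrary latency functions.

**Theorem 2.** *Let $G$ have continuous nondecreasing latencies, and let $L>\Lambda(G)$. Let $1/\varepsilon\ge20$ be an integer, and let $K\ge49\varepsilon^{-39}$. Then $G^K$ has a $(1+11\varepsilon)L$-safe flow of value at least $1-13\varepsilon$. If the latencies are polynomials with nonnegative rational coefficients and a rational $L$ is given, this flow can be computed in time polynomial in the input size and $K$.*

*Proof.* Scale the latencies so that $(1+\varepsilon)L=1$, and let $\eta=\varepsilon/(2n)$. For every road $e$ and $1\le i\le1/\eta$, let $y^*$ be the largest $y\in[0,1/\varepsilon]$ with $\ell_e(y)\le i\eta$. If $y^*$ exists and is positive, choose a rational $y_{e,i}\in[y^*/(1+\varepsilon),\,y^*]$, and create an arc of length $i\eta$ and occupancy $1/y_{e,i}$. For polynomial latencies, $y_{e,i}$ is found by binary search.

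By Lemma 1, there is a plan of value $1$ with simple trips of duration at most $L$. Replace each traversal of $e$ at load $y$ by the arc with the least $i\ge1$ such that $i\eta\ge\ell_e(y)$. Every trip then has length at most $L+n\eta\le1$. The occupancy of the traversal becomes at most $(1+\varepsilon)(1/y+\varepsilon)$, so that of each road becomes at most $(1+\varepsilon)^2$. Hence $F\ge(1+\varepsilon)^{-2}$.

Apply Theorem 1, read each arc as a traversal at load $y_{e,i}$, and multiply all weights by $1-\varepsilon$. The resulting plan has value at least $1-13\varepsilon$ and horizon $(1+9\varepsilon)(1+\varepsilon)L\le(1+11\varepsilon)L$. On every road,
$$\sum_I\lceil K\theta_{e,I}\rceil\le(1-\varepsilon)K+49\varepsilon^{-38}\le K.$$
Lemma 3 completes the proof. □

**Theorem 3.** *For linear latencies and every $K$, we can compute a subnetwork $H$ of $G^K$ with*
$$L(H)\le\bigl(1+O(K^{-1/39})\bigr)\Lambda(G),$$
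*in time polynomial in the size of $G$ and in $K$. In particular, $K$-BSubEL can be approximated within this factor.*

*Proof.* If $K<49\cdot20^{39}$ or $L(G)=0$, return $G^K$ and use (1). Otherwise, let $1/\varepsilon$ be the largest integer with $49\varepsilon^{-39}\le K$.

By (1), one of the $O(1/\varepsilon)$ values $L=\frac34L(G)(1+\varepsilon)^i$ satisfies $\Lambda(G)<L\le(1+\varepsilon)\Lambda(G)$. Run the algorithm of Theorem 2 for each of these values. Apply Lemma 2 whenever the resulting flow has value at least $1-13\varepsilon$, and return the best subnetwork found. Its equilibrium latency is at most
$$\frac{(1+11\varepsilon)(1+\varepsilon)}{1-13\varepsilon}\,\Lambda(G).\qquad\square$$

*Remark.* Lemma 2 uses linearity. For other latencies, a $T$-safe flow can be made an equilibrium of latency at most $T$ if we may also add constant delays to edges. Delete the unused edges, and pad each used edge up to the difference of the longest-path distances of its endpoints. For polynomials of degree $d$ with nonnegative coefficients, Theorem 2 thus gives equilibrium latency at most $(1+11\varepsilon)(1-13\varepsilon)^{-d}L$ at the full traffic rate, delays included.

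**Networks with Five Lanes.** Theorem 3 improves on $4/3$ only for very large $K$. However, instances on which the trivial algorithm has ratio close to $4/3$ have a rigid structure, and two slots per road suffice to exploit it.

**Lemma 7.** *There is an absolute constant $\zeta\in(0,1/4)$ with the following property. Let $G$ have linear latencies and $L(G)=1$, and let $K\ge5$. Given a plan of value $1$ with simple trips of duration at most $3/4+\zeta$, we can compute in polynomial time a subnetwork $H$ of $G^K$ with $L(H)\le0.999$.*

*Proof.* Throughout, $o(1)$ denotes a quantity that tends to $0$ with $\zeta$, uniformly over all instances.

Let $f$ be an acyclic Nash flow of $G$, and let $\tau(v)$ be the distance from $s$ to $v$ under the lengths $\ell_e(f_e)$. For $e=(u,v)$, put
$$\Delta_e=\tau(v)-\tau(u),\qquad\sigma_e=\ell_e(f_e)-\Delta_e\ge0.$$
Then $\sigma_e=0$ whenever $f_e>0$. Since $\Delta_e\ge-\sigma_e$, the total decrease of $\tau$ along a trip $p$ is at most $\sigma(p)=\sum_{e\in p}\sigma_e$.

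*Step 1: most trips run at about half the Nash load.* We follow the proof of the $4/3$ bound in [8], keeping the error terms. Draw a trip $p$ according to the weights, let $y_e$ be its loads, and put $A(p)=\sum_{e\in p}a_e(f_e-y_e)$. The duration of $p$ equals $1+\sigma(p)-A(p)$, so
$$A(p)\ge\tfrac14-\zeta+\sigma(p).\tag{6}$$
We use the identity
$$f_e-y_e=\frac{f_e^2}{4y_e}-\frac{(f_e-2y_e)^2}{4y_e}.\tag{7}$$
Let $Q=\mathbb E\sum_{e\in p}a_e(f_e-2y_e)^2/y_e$. The occupancy constraints and $\sum_ef_e\ell_e(f_e)=1$ give
$$\mathbb E[A(p)]\le\tfrac14\Bigl(1-\sum_eb_ef_e-Q\Bigr).$$
Together with (6), this shows that $\mathbb E[\sigma(p)]$, $\sum_eb_ef_e$, and $Q$ are each at most $4\zeta$.

Call a road $e\in p$ *light* for $p$ if $y_e<f_e$, and define
$$\xi(p)=\sigma(p)+\sum_{e\in p}a_e|f_e-2y_e|+\sum_{e\text{ light for }p}b_e.$$
By Cauchy–Schwarz and $\sum_{e\in p}a_ey_e\le1$, the middle term has expectation at most $\sqrt Q$. By the occupancy constraint, the trips for which $e$ is light have total weight at most $f_e$. So the last term has expectation at most $\sum_eb_ef_e$. Thus $\mathbb E[\xi(p)]=O(\sqrt\zeta)$.

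Call $p$ *typical* if $\xi(p)\le\zeta^{1/4}$ and $A(p)\le\frac14+\zeta^{1/4}$. By (6), $A(p)-\frac14+\zeta$ is nonnegative, and its mean is at most $\zeta$. By Markov's inequality, typical trips have total weight $1-o(1)$. We discard the others.

*Step 2: typical trips meet the Nash flow away from $s$ and $t$.* Fix a typical trip $p$. Call $r_e=a_e(f_e-y_e)_+$ its *saving* on $e\in p$; this vanishes unless $e$ is light. On a light road we have $f_e>0$, and hence $\Delta_e=a_ef_e+b_e$. It follows that
$$\sum_{e\in p}r_e=\tfrac14\pm o(1),\qquad\sum_{e\text{ light}}|r_e-\Delta_e/2|\le\xi(p)=o(1).\tag{8}$$

Let $\theta=1/24$, and call a vertex *central* if $\theta\le\tau(v)\le1-\theta$. By (8), no light road has $\Delta_e>1-2\theta$. So a light road with no central endpoint has both endpoints below $\theta$ or both above $1-\theta$.

Along $p$, the total increase of each of $\min\{\tau,\theta\}$ and $\max\{\tau,1-\theta\}$ is at most $\theta+\sigma(p)$. Hence the light roads with no central endpoint have $\sum\Delta_e\le2\theta+o(1)$, and total saving at most $\theta+o(1)$. The light roads with a central endpoint therefore have total saving at least $5/24-o(1)\ge1/5$.

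*Step 3: exchanging suffixes.* Multiply the weights of the typical trips by $4/9$. Decompose $f$ into paths, and multiply their weights by $5/9$.

Each typical trip distributes its weight over its light roads with a central endpoint, in proportion to its savings. So it assigns a fraction at most $5r_e$ to $e$. By (7) and the occupancy constraint, road $e$ receives total weight at most
$$\tfrac49\cdot5\cdot\tfrac14a_ef_e^2=\tfrac59a_ef_e^2.$$
Each Nash path offers a fraction $a_ef_e$ of its weight to each of its roads $e$. These fractions sum to at most $1$, and the total weight offered to $e$ is exactly $\frac59a_ef_e^2$.

After splitting weights, we can therefore pair every piece of a typical trip with its own piece of a Nash path, of equal weight, so that the two share a central vertex. Each pair exchanges suffixes at that vertex.

Take two copies of $G$, joined only at $s$ and $t$. Copy 1 carries the unpaired Nash paths, and the walks made of a Nash prefix and a trip suffix. Copy 2 carries the walks made of a trip prefix and a Nash suffix. Give load $\frac{25}{26}f_e$ to traversals that come from Nash paths, and load $2y_e$ to those that come from trips. The total value is $1-o(1)$, and the occupancy of each road, over both copies, is at most
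$$\tfrac59\cdot\tfrac{26}{25}+\tfrac49\cdot\tfrac12=\tfrac45.$$

*Step 4: a timetable with two slots per road.* On the two copies, define the potentials
$$\pi_1=\tau-\tfrac1{26}\min\{\tau,\theta\},\qquad\pi_2=\tau-\tfrac1{26}(\tau-1+\theta)_+.$$
Both equal $0$ at $s$ and $623/624$ at $t$. Represent a traversal of $e=(u,v)$ at load $y$ in copy $i$ by an arc of length $\max\{\ell_e(y),\,\pi_i(v)-\pi_i(u)\}$. Its *excess* is its length minus $\pi_i(v)-\pi_i(u)$. Excesses are nonnegative, and the length of an $s$–$t$ path is $623/624$ plus its total excess.

We claim that the total weighted excess is $o(1)$.

- A Nash traversal has duration $\frac{25}{26}\Delta_e+\frac1{26}b_e$, and both potentials increase by at least $\frac{25}{26}\Delta_e$ across it. These traversals contribute at most $\sum_eb_ef_e=o(1)$.
- A trip traversal has duration at most $\Delta_e+\sigma_e+a_e|f_e-2y_e|$. On a trip suffix, $\tau-\pi_1$ has the same value at both ends. Its total increase therefore equals its total decrease, which is at most $\sigma(p)$. The same holds for $\tau-\pi_2$ on a trip prefix. So each such prefix or suffix has excess at most $2\xi(p)=o(1)$.

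Apply Lemma 4 with $N=2$ and $\mu_2=10^{-4}$. By the claim, the mean length of $g_2$ is $623/624+o(1)$. Longest-path distances in the support of $g_1$ thus give a timetable of this horizon, for a plan of value $1-10^{-4}-o(1)$.

This timetable has at most one slot per road in each copy. Hence $\sum_I\lceil K\theta_{e,I}\rceil<\frac45K+2\le K+1$, and the left side is an integer. Lemmas 3 and 2 yield a subnetwork $H$ with
$$L(H)\le\frac{623/624+o(1)}{1-10^{-4}-o(1)},$$
which is at most $0.999$ for sufficiently small $\zeta$. □

**Theorem 4.** *There is an absolute constant $\delta_0>0$ such that, for linear latencies and every $K\ge5$, a subnetwork $H$ of $G^K$ with $L(H)\le(4/3-\delta_0)\Lambda(G)$ can be computed in time polynomial in the size of $G$ and in $K$.*

*Proof.* The case $L(G)=0$ is trivial, so scale the latencies to make $L(G)=1$. By Theorem 3, for a sufficiently large absolute constant $K'$, we can compute a subnetwork $H'$ of $G^{K'}$ with $L(H')\le(1+\zeta/2)\Lambda(G)$.

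If $L(H')>3/4+\zeta$, then $\Lambda(G)\ge3/4+\zeta/2$. We return $G^K$, which has ratio at most $1/(3/4+\zeta/2)$.

Otherwise, Lemma 1 turns the Nash flow of $H'$ into a plan to which Lemma 7 applies. By (1), the resulting subnetwork has ratio at most $0.999\cdot4/3$. □

## 6 Bounding the Power of Additional Lanes

We finally show that the error cannot decay faster than polynomially in $K$, unless P = NP. We use the following result of Bentert *et al.* [4, Theorem 1.1]. For every fixed $K\ge1$ and $k=3K-1$, it is NP-complete to decide, given a digraph $D$ and terminal pairs $(s_i,t_i)_{i=1}^k$, whether there are $s_i$–$t_i$ paths such that every vertex lies on at most $K$ of them.

**Theorem 5.** *For every fixed $K\ge1$, it is NP-hard to approximate $K$-BSubEL with linear latencies within a factor of $1+1/(1620K^4)$.*

*Proof.* Given $D$ and its terminals, let $q=k+1$ and construct $G$ with the following roads:

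- a zero-latency road $(v^-,v^+)$ for every vertex $v$ of $D$;
- a zero-latency road $(u^+,v^-)$ for every edge $(u,v)$ of $D$;
- for every $i$, an *entry road* $(s,s_i^-)$ with latency $ix+2(q-i)$;
- for every $i$, an *exit road* $(t_i^+,t)$ with latency $(q-i)x+2i$.

We use traffic rate $k$, which can be normalized to $1$ by rescaling the slopes. At load $1$, entry road $i$ has latency $2q-i$, and exit road $i$ has latency $q+i$. Each entry or exit latency $ax+b$ satisfies $2a+b=2q$ and $1\le a\le k$.

Suppose that the required paths exist. Give path $i$ a private lane on each of its zero-latency roads, and all lanes of its entry and exit roads. Keep only the connectors needed along these routes. The resulting subnetwork consists of $k$ parallel branches. Sending one unit through each is a Nash flow of latency $3q$.

Conversely, suppose that some subnetwork of $G^K$ has equilibrium latency $L\le3q+\gamma$, where $\gamma=1/(20k^2K)$. An entry or exit lane with load $y$ contributes
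$$\frac1Ky(ay+b)=\frac1K\bigl(a+b+2q(y-1)+a(y-1)^2\bigr)$$
to the total latency $kL$. Here deleted lanes have $y=0$. The loads average to $1$ over the entry lanes, and also over the exit lanes. Summing over all these lanes gives
$$kL=3qk+\frac1K\sum a(y-1)^2.$$
Hence $L\ge3q$, and every entry or exit lane satisfies $a^2(y-1)^2\le k^2K\gamma=1/20$. So each of these lanes is used, and its latency is within $1/4$ of its latency at load $1$.

Label the vertices of the subnetwork by their equilibrium distance from $s$. The head of a lane of entry road $i$ has a label within $1/4$ of $2q-i$. The tail of a lane of exit road $j$ has a label within $1/4+\gamma$ of $2q-j$.

For each $i$, choose a used path through entry road $i$. Its label is constant between its entry lane and its exit lane, so it must leave through exit road $i$. These constant labels are different for different $i$, so the chosen paths share no lane. Every road $(v^-,v^+)$ is therefore used by at most $K$ of them. Their projections to $D$ contain the required paths.

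It is thus NP-hard to distinguish an optimum of $3q$ from an optimum above $3q+\gamma$. Since $\gamma/(3q)\ge1/(1620K^4)$, the theorem follows. □
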